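\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Shape of the Eigenvalue Density]{Shape, Away From the Origin, of the Deterministic Equivalent Eigenvalue Density of Centered Random Matrices With Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The deterministic equivalent of the eigenvalue distribution of $\frac1N(D_n\circ X_n)(D_n\circ X_n)^*$ comes from a special case of the centered matrix Dyson equation $-M^{-1}=zI+\sum_kA_kMA_k$, which also describes random matrices with correlated entries. We study this equation for arbitrary Hermitian $p\times p$ matrices $A_k$, with no flatness or boundedness assumption. Let $m=\frac1p\tr M$, and let $\rho$ be the corresponding density. We prove that on $(0,\infty)$ the function $x\rho(x)$ is $\frac13$-H\"older continuous in $\log x$, with an absolute constant. The exponent is sharp. We also prove that $\Re m(x)/x$ is nondecreasing on $(0,\infty)$, and that $\rho$ is a finite mixture of densities whose only singularities away from the origin are square root edges and cube root cusps. The first two results pass to limits. They give necessary conditions on every limiting eigenvalue distribution of the Hadamard product model under the assumptions of Silverstein (2021).
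\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the class of matrices
\begin{equation}\label{Bn}
B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*.
\end{equation}
Here $X_n=(x_{ij})$ is $n\times N$ with independent complex entries of mean $0$ and variance $1$, $D_n=(d_{ij})$ is nonrandom with nonnegative entries, and $\circ$ is the entrywise product. We ask what a limit of the eigenvalue distribution can look like when $D_n$ has no known structure. We then ask the same question when the entries may be correlated.

For a Hermitian matrix $A$, write $F^A$ for the empirical distribution function (e.d.f.) of its eigenvalues. The Stieltjes transform of a finite measure $\mu$ on $\R$ is
$$m_\mu(z)=\int\frac{d\mu(t)}{t-z},\qquad z=x+iv\in\C^+=\{z:\Im z>0\}.$$
If $m_\mu$ extends continuously to an open interval of the real axis, the inversion formula shows that $\mu$ has the density $\frac1\pi\Im m_\mu(x)$ there.

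Girko \cite{Girko} found the deterministic equivalent $F_n^0$ of $F^{B_n}$. Its Stieltjes transform is $G_n=\frac1n\sum_it_i$, where
\begin{equation}\label{girko}
t_i(z)=\Bigl(\frac1N\sum_{j=1}^N\frac{d_{ij}^2}{1+\frac nNe_j(z)}-z\Bigr)^{-1},\qquad e_j(z)=\frac1n\sum_{i=1}^nd_{ij}^2\,t_i(z).
\end{equation}
The solution is unique if $e_j\in\C^+$ is required for each nonzero column of $D_n$. Silverstein \cite{Sil} justified the approximation under the following assumptions.
\begin{enumerate}
\item[(S1)] The ratio $n/N$ is bounded away from $0$ and $\infty$.
\item[(S2)] For each $\eta>0$, $\frac1{nN}\sum_{ij}\EE|x_{ij}|^2I(|x_{ij}|\ge\eta\sqrt n)\to0$. For some fixed $a$ and all large $n$, the variances of the $x_{ij}I(|x_{ij}|\le a)$ are bounded away from $0$.
\item[(S3)] No column of $D_n$ is zero. For each $\epsilon>0$, one can delete at most $\epsilon n$ rows and columns so that the remaining $d_{ij}$ are bounded uniformly in $n$.
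\end{enumerate}
By \cite[Corollary 1.2]{Sil}, with probability one there are truncations of the $D_n$ whose deterministic equivalents $\widetilde F_n^0$ satisfy
\begin{equation}\label{silv}
F^{B_n}-\widetilde F_n^0\to0\quad\text{vaguely}.
\end{equation}
As is remarked in \cite{Sil}, a result of this type does not say which distributions can be limits, although in practice one wants to compare the model with a histogram of eigenvalues.

The system \eqref{girko} is a special case of the centered matrix Dyson equation
\begin{equation}\label{mde}
-M(z)^{-1}=zI+\cS[M(z)],\qquad \cS[R]=\sum_kA_kRA_k,
\end{equation}
where $(A_k)$ is a finite family of Hermitian $p\times p$ matrices. This equation has one solution with $\Im M(z)>0$, and $m(z)=\frac1p\tr M(z)$ is the Stieltjes transform of a symmetric probability measure $\mu$. Any centered Hermitian random matrix with finite second moments can be written $\sum_kg_kA_k$ with real orthonormal random variables $g_k$, and $\mu$ is the deterministic equivalent attached to its covariance. In free probability, $\mu$ is the law of a centered matrix-valued semicircular element.

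Much is known about the density in particular cases. For sample covariance matrices, Silverstein and Choi \cite{SC} proved that it is continuous away from $0$ and analytic where it is positive. They used the explicit inverse of the Stieltjes transform. Biane \cite{Biane} obtained a $\frac13$-H\"older bound for free convolutions with a semicircle. For variance profiles, Ajanki, Erd\H os and Kr\"uger \cite{AEK1} proved $\frac13$-H\"older continuity and classified the singularities, assuming uniform primitivity and a bounded solution. Counterparts for \eqref{girko} are in \cite{AlEK1,Alt}, under quantitative irreducibility conditions. A nonsymmetric vector equation is treated in \cite{HSX}.

For the matrix equation, H\"older continuity was proved in \cite{AEK2} under the \emph{flatness} condition
$$c_1\Bigl(\frac1p\tr R\Bigr)I\le\cS[R]\le c_2\Bigl(\frac1p\tr R\Bigr)I\qquad\text{for all }R\ge0 .$$
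The closest earlier work is that of Alt, Erd\H os and Kr\"uger \cite[Proposition 2.4, Theorem 2.5]{AlEK2}. They obtain the exponent $\frac13$ and the classification of singularities from flatness and a bound on $\|M\|$. Flatness always fails for the equation that encodes \eqref{Bn}, and it fails whenever the random matrix has an entry that is identically zero. Without flatness $m$ is still algebraic \cite{SS}, but this gives no estimate that survives as $p\to\infty$.

We show that for \eqref{mde}, away from the origin, none of these assumptions is needed. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\begin{theorem}\label{T1}
For every $p$, every finite family of Hermitian $p\times p$ matrices $A_k$, and every $z=x+iv\in\C^+$,
\begin{equation}\label{main}
|m'(z)|\le C\,v^{-2/3}|z|^{-4/3}.
\end{equation}
Consequently $m$ extends continuously to $\R\setminus\{0\}$, the measure $\mu$ has the density $\rho=\frac1\pi\Im m$ there, and for all $x,y>0$
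\begin{equation}\label{holder}
|xm(x)-ym(y)|\le C\,|\log(x/y)|^{1/3}.
\end{equation}
\end{theorem}

The second result is an exact inequality. It shows that the invertibility on which \cite{SC} is based holds in general.

\begin{theorem}\label{T2}
For every such family and every $z\in\C^+$,
\begin{equation}\label{positive}
\Re\bigl[z^2m'(z)-zm(z)\bigr]>0.
\end{equation}
The function $m(z)/z$ is one-to-one on the open first quadrant, and $\Re m(x)/x$ is nondecreasing on $(0,\infty)$. Moreover, for $x_0>0$ and $0<\epsilon\le\frac12$, at most $C\epsilon^{-1}\log(1/\epsilon)$ nonoverlapping intervals $[a,b]\subset[x_0,2x_0]$ can satisfy $|b\rho(b)-a\rho(a)|\ge\epsilon$.
\end{theorem}

The H\"older bound alone would allow about $\epsilon^{-3}$ such intervals.

Call the family $(A_k)$ irreducible if $\{0\}$ and $\C^p$ are its only common invariant subspaces.

\begin{theorem}\label{T3}
Suppose $(A_k)$ is irreducible and $x_0\ne0$. Then one of the following holds, where $b$ denotes a positive number depending on the family and on $x_0$.
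\begin{enumerate}
\item[(i)] $\rho$ is positive and real analytic near $x_0$.
\item[(ii)] $\rho$ vanishes near $x_0$.
\item[(iii)] Near $x_0$, $\rho$ vanishes on one side, and $\rho(x)\sim b|x-x_0|^{1/2}$ on the other.
\item[(iv)] $\rho(x)\sim b|x-x_0|^{1/3}$ as $x\to x_0$ from either side.
\end{enumerate}
For a general family, $\mu$ is a convex combination of finitely many measures that come from irreducible families.
\end{theorem}

We now return to Gram matrices. Given $n\times N$ matrices $\Xi_k$, put
\begin{equation}\label{gram}
A_k=\begin{pmatrix}0&\Xi_k\\ \Xi_k^*&0\end{pmatrix},\qquad G_n(z^2)=\frac1{nz}\sum_{i\le n}M_{ii}(z).
\end{equation}
Then $G_n$ is the Stieltjes transform of a distribution $F_n^0$ on $[0,\infty)$, the deterministic equivalent for the Gram matrix of $\sum_kg_k\Xi_k$. Every solution of \eqref{girko} arises in this way (Lemma \ref{Lgram}).

\begin{corollary}\label{C1}
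Let $F=F_n^0$ and $G=G_n$ come from \eqref{gram}, and in particular from \eqref{girko} with any $D_n$. Put $c=n/N$. Then $G$ extends continuously to $(0,\infty)$, and $F$ has a density $f$ there satisfying
\begin{equation}\label{gholder}
|xf(x)-yf(y)|\le C\,(1+c^{-1})\,|\log(x/y)|^{1/3}\qquad(x,y>0).
\end{equation}
Furthermore,
\begin{equation}\label{gmono}
x\mapsto\Re G(x)-\frac{1-c}{2cx}\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
The same conclusions hold for every vague limit $F$ of such distributions along which $n/N\to c\in(0,\infty)$. In that case the densities converge locally uniformly on $(0,\infty)$.
\end{corollary}

\begin{corollary}\label{C2}
\emph{(a)} Assume \emph{(S1)--(S3)}. With probability one, every vague limit of $F^{B_n}$, along a subsequence on which $n/N\to c$, has a density on $(0,\infty)$ and satisfies \eqref{gholder} and \eqref{gmono}.

\emph{(b)} Let $\mathsf X_n$ be Hermitian matrices with centered, jointly Gaussian entries, and let $\operatorname{Cov}(\mathsf X_n)$ be the covariance matrix of the entries. Assume $\|\EE\mathsf X_n^2\|\,\|\operatorname{Cov}(\mathsf X_n)\|\to0$. Then the Stieltjes transform $m$ of any vague limit point of $\EE F^{\mathsf X_n}$ extends continuously to $\R\setminus\{0\}$ and satisfies \eqref{holder}, and $\Re m(x)/x$ is nondecreasing on $(0,\infty)$.
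\end{corollary}

For compactly supported $F$, \eqref{gmono} says that $\int\log|x-t|\,dF(t)+\frac{1-c}{2c}\log x$ is concave on $(0,\infty)$. The Mar\v cenko--Pastur law is a case of equality: for it, the function in \eqref{gmono} is constant on the support of the density.

Thus, under (S1)--(S3), no choice of $D_n$ gives a limit with an atom, or a jump of the density, at a positive point. Some smooth laws are excluded as well. When $c=1$ the exponential law cannot occur, because its $\Re G(x)$ tends to $+\infty$ as $x\downarrow0$.

The restrictions in Theorem \ref{T1} are necessary. The exponent $\frac13$ is attained for a $3\times6$ matrix $D_n$. At the origin $\mu$ can have an atom or an unbounded density \cite{KR}. If a mean is added to \eqref{mde}, then $\cS=0$ gives atoms anywhere.

We also note what is not proved. Unlike \cite{AEK1,AlEK2}, we estimate the trace of $M$ and not its individual entries. Theorem \ref{T3} concerns a fixed family and is not uniform in $p$. Conditions \eqref{gholder} and \eqref{gmono} are necessary for a limit, and we do not claim that they are sufficient.

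The proof of Theorem \ref{T1} starts from the factorization of $M$ in \cite{AEK2}. In \cite{AEK2,AlEK2}, flatness supplies a spectral gap for the operator $\cF$ defined below. No uniform gap exists here. We instead write the quadratic forms of $1\pm\cF$ in terms of commutators and anticommutators, and deduce a Lyapunov equation for part of $M'$. We then test that equation against a cutoff which is corrected for noncommutativity (Lemma \ref{Lcut}).

Section 2 collects the lemmas. Section 3 contains the proofs and ends with the $3\times6$ example.

\section{Lemmas}
For $p\times p$ matrices write $\av R=\frac1p\tr R$, $\|R\|_1=\av{|R|}$ and $\|R\|_2=\av{R^*R}^{1/2}$. The spectral norm is $\|R\|$, so $\|R\|_1\le\|R\|_2\le\|R\|$. Put $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. The expression $\av{A\{B,R\}}$ is symmetric in its three arguments. If $A>0$, the equation $\{A,B\}=R$ has the unique solution $B=\int_0^\infty e^{-tA}Re^{-tA}dt$.

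\begin{lemma}[{\cite{HRS}, \cite[Proposition 2.1]{AEK2}}]\label{Lexist}
For each $z\in\C^+$, \eqref{mde} has a unique solution with $\Im M(z)>0$. It has the form $M(z)=\int(t-z)^{-1}d\nu(t)$, where $\nu$ is a compactly supported measure with nonnegative definite values and $\nu(\R)=I$.
\end{lemma}

Since $-M(-\bar z)^*$ is also a solution, $\nu$ is symmetric. The Cauchy--Schwarz inequality, applied to the integral for $M'$, gives
\begin{equation}\label{pick}
\|(\Im M)^{-1/2}M'(\Im M)^{-1/2}\|\le1/v.
\end{equation}

The next lemma is a form of the factorization in \cite{AEK2}. For the vector equation, the bound $2/|z|$ is in \cite[Theorem 2.1]{AEK1}.

\begin{lemma}\label{Lfact}
Fix $z=x+iv\in\C^+$. Then $M=TVT^*$, where $T$ is invertible and $V=Q+iP$ is unitary, with $Q$ Hermitian and $P=(I-Q^2)^{1/2}>0$. Put
$$H=T^*T,\qquad L_k=T^*A_kT,\qquad\cF[R]=\sum_kL_kRL_k .$$
Then $zH=-V^*-\cF[V]$, that is,
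\begin{equation}\label{basic}
\cF[Q]=-Q-xH,\qquad\cF[P]=P-vH.
\end{equation}
The map $\cF$ is a self-adjoint contraction for $\|\cdot\|_2$. Also $\|H\|_2\le2/|z|$ and $|zm(z)+1|\le1$.
\end{lemma}
\begin{proof}
With $R=(\Im M)^{-1/2}(\Re M)(\Im M)^{-1/2}$, take
$$T=(\Im M)^{1/2}(I+R^2)^{1/4},\qquad V=(R+iI)(I+R^2)^{-1/2}.$$
Multiplying \eqref{mde} by $T^*$ on the left and by $T$ on the right gives the formula for $zH$.

The map $\cF$ is self-adjoint and preserves order, and $\cF[P]\le P$. Every Hermitian matrix lies between two multiples of $P$, so the powers of $\cF$ are bounded. Hence $\cF$ has norm at most one. The bound on $H$ follows. Finally, $zm=z\av{HV}=-1-\av{\cF[V]V}$.
\end{proof}

Given a matrix $P$ with $0<P\le I$, define
$$R_t=P^{it}RP^{-it},\qquad\widehat R=\int R_t\,d\lambda(t),\qquad d\lambda(t)=\frac{dt}{\cosh\pi t}.$$
Here $\lambda$ is a probability measure on $\R$, and
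\begin{equation}\label{sech}
\int e^{it\theta}d\lambda(t)=\frac1{\cosh(\theta/2)}.
\end{equation}
The map $R\mapsto\widehat R$ preserves adjoints and positive definiteness, and does not increase $\|R\|$.

\begin{lemma}\label{Lhat}
For every $R$ we have $\{P,\widehat R\}=2P^{1/2}RP^{1/2}$, and
$$\|P^{1/2}\widehat RP^{-1/2}\|_2\le2\|R\|_2,\qquad\|P^{3/2}\widehat RP^{-1/2}\|\le4\|R\|.$$
\end{lemma}
\begin{proof}
Take $P=\operatorname{diag}(s_a)$. By \eqref{sech}, $\widehat R_{ab}=2\sqrt{s_as_b}\,R_{ab}/(s_a+s_b)$. This gives the first two claims. It also gives
$$P^{3/2}\widehat RP^{-1/2}=2\int_0^\infty P^2e^{-tP}Re^{-tP}dt,$$
and the last claim follows from $\|P^2e^{-tP}\|\le\min(1,t^{-2})$.
\end{proof}

Write $L_{k,t}$ for $(L_k)_t$. We will use the seminorms
$$\Delta_t^\pm(r)=\Bigl(\sum_k\bigl\|P^{1/2}(L_{k,t}\,r\pm r\,L_{k,t})P^{1/2}\bigr\|_2^2\Bigr)^{1/2}.$$
Averaging in order to write a quadratic form as a sum of squared commutators is an idea of Vernooij and Wirth \cite{VW}, from their work on quantum Markov semigroups. We prove the version needed here.

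\begin{lemma}\label{Lform}
Let $L_k$ be Hermitian, let $0<P\le I$, and suppose $\cF[P]\le P$. Then for every $t$
\begin{equation}\label{schur}
\sum_k\|P^{-1/2}L_{k,t}P^{1/2}\|_2^2\le1.
\end{equation}
If $R=P^{1/2}rP^{1/2}$ and $\cE^\pm(R)=\av{R^*(R\pm\cF[R])}$, then
\begin{equation}\label{form}
\int\Delta_t^\pm(r)^2\,d\lambda(t)\le2\,\cE^\pm(R),\qquad\int\Delta_t^\pm(\widehat r\,)\,d\lambda(t)\le C\,\cE^\pm(R)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $K_k=P^{-1/2}L_{k,t}P^{1/2}$. Then $\sum_kK_kK_k^*=P^{-1/2}(\cF[P])_tP^{-1/2}\le I$, which gives \eqref{schur}. It also gives
$$\Delta_t^\pm(r)^2=\sum_k\|K_k^*R\pm RK_k\|_2^2\le2\|R\|_2^2\pm\sum_k\av{R^*(K_kRK_k+K_k^*RK_k^*)}.$$
Take $P=\operatorname{diag}(s_a)$. The last sum equals
$$\frac1p\sum_k\sum_{a,b,c,d}\overline{R_{ad}}\,(L_k)_{ab}R_{bc}(L_k)_{cd}\cdot2\cosh(\theta/2)\,e^{it\theta},\qquad\theta=\log\frac{s_as_c}{s_bs_d}.$$
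By \eqref{sech}, its integral against $\lambda$ is $2\av{R^*\cF[R]}$. This proves the first bound in \eqref{form}.

Next, $\Delta_t^\pm(r_s)=\Delta_{t-s}^\pm(r)$ and $\cosh\pi t\le e^{\pi|s|}\cosh\pi(t+s)$. Therefore
$$\int\Delta_t^\pm(r_s)\,d\lambda(t)\le\Bigl(\int\Delta_{t-s}^\pm(r)^2\,d\lambda(t)\Bigr)^{1/2}\le e^{\pi|s|/2}\bigl(2\cE^\pm(R)\bigr)^{1/2}.$$
The function $e^{\pi|s|/2}$ is $\lambda$-integrable, so the second bound follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{Llyap}
Let $Q+iP$ be unitary, with $Q$ Hermitian and $P>0$. Suppose that \eqref{basic} holds with $H\ge0$ and $v\ge0$. If the matrices $u,w$ satisfy $\{Q,u\}=i\{P,w\}$, then for every $t$
\begin{align}
\bigl\|P^{1/2}\{H_t,\,xu+ivw\}P^{1/2}\bigr\|_1&\le2\Delta_t^+(u)+2\Delta_t^-(w),\label{lyap1}\\
\bigl|\av{(2Q+xH_t)\{P,w\}}-v\av{Q\{H_t,w\}}\bigr|&\le2\Delta_t^-(w).\label{lyap2}
\end{align}
\end{lemma}
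\begin{proof}
Abbreviate $L_{k,t}$ to $L$, and put $\cF_t[R]=\sum_kLRL$. Since $P$ and $Q$ commute, \eqref{basic} remains true with $\cF_t,H_t$ in place of $\cF,H$. Expanding the products, we find
\begin{align}
\sum_k\bigl(LQ\{L,u\}+\{L,u\}QL\bigr)&=-x\{H_t,u\}-(1-\cF_t)\bigl[\{Q,u\}\bigr],\label{id1}\\
\sum_k\bigl(LP[L,w]-[L,w]PL\bigr)&=-v\{H_t,w\}+(1-\cF_t)\bigl[\{P,w\}\bigr].\label{id2}
\end{align}
Add $i$ times \eqref{id2} to \eqref{id1}. The terms containing $1-\cF_t$ cancel, and the right side becomes $-\{H_t,xu+ivw\}$. Multiply on both sides by $P^{1/2}$. We have
$$P^{1/2}LQ\{L,u\}P^{1/2}=\bigl(P^{1/2}LP^{-1/2}\bigr)\,Q\,\bigl(P^{1/2}\{L,u\}P^{1/2}\bigr).$$
By \eqref{schur} and the Cauchy--Schwarz inequality, the sum of these matrices over $k$ has $\|\cdot\|_1$ norm at most $\Delta_t^+(u)$. The other three sums factor in the same way, and $\|P\|,\|Q\|\le1$. This proves \eqref{lyap1}.

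For \eqref{lyap2}, multiply \eqref{id2} by $Q$ and take the trace. On the right, use the self-adjointness of $\cF_t$ and $(1-\cF_t)[Q]=2Q+xH_t$. On the left, use \eqref{schur} together with
$$\av{QLP[L,w]}=\bigl\langle Q\,(P^{-1/2}LP^{1/2})(P^{1/2}[L,w]P^{1/2})\bigr\rangle$$
and the corresponding formula for the second term.
\end{proof}

The following lemma constructs a matrix $\Gamma$ which is close to a sign matrix $J$ where $P\ll\delta$, and small where $P\gg\delta$. If $\Lambda$ commuted with $P$, one could take $J$ times a function of $P$. In general a correction is needed. The positivity of $\{\psi,\Lambda\}$ in the proof is of the kind studied by Kwong \cite{Kwong}.

\begin{lemma}\label{Lcut}
Let $P>0$ and $\Lambda>0$ satisfy $\{P,\Lambda\}\ge0$. Let $J$ be a Hermitian unitary matrix commuting with $P$, and let $\delta>0$. There is a Hermitian matrix $\Gamma$ such that $\{\Lambda,\Gamma\}$ commutes with $J$ and
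$$\|P^{1/2}\Gamma P^{1/2}\|\le2\delta,\qquad\|P^{-1/2}(J-\Gamma)P^{-1/2}\|\le2/\delta.$$
\end{lemma}
\begin{proof}
Call a matrix even if it commutes with $J$, and odd if it anticommutes with $J$. The even and odd parts of $\Lambda$ are $\Lambda_e=\frac12(\Lambda+J\Lambda J)>0$ and $\Lambda_o=\frac12(\Lambda-J\Lambda J)$. Put
$$\psi=\delta P(P^2+\delta^2I)^{-1},\qquad\kappa=\delta^2(P^2+\delta^2I)^{-1}.$$
For $R=\psi\pm i\kappa=\delta(P\mp i\delta I)^{-1}$ we have
$$\{\psi,\Lambda\}\pm i[\kappa,\Lambda]=R\Lambda+\Lambda R^*=\delta^{-1}R\{P,\Lambda\}R^*\ge0.$$
Conjugate the inequality with one sign by $J$, and add it to the inequality with the other sign. The result is $\{\psi,\Lambda_e\}\pm i[\kappa,\Lambda_o]\ge0$. Conjugation by $e^{i\pi J/4}$ fixes even matrices and multiplies odd matrices on the left by $iJ$. Since $J[\kappa,\Lambda_o]=\{J\kappa,\Lambda_o\}$, we obtain
\begin{equation}\label{dom}
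-\{\psi,\Lambda_e\}\le\{J\kappa,\Lambda_o\}\le\{\psi,\Lambda_e\}.
\end{equation}

Now define
$$\Gamma_1=\int_0^\infty e^{-t\Lambda_e}\{J\kappa,\Lambda_o\}e^{-t\Lambda_e}\,dt,\qquad\Gamma=J\kappa-\Gamma_1.$$
The matrix $\Gamma_1$ is odd and Hermitian. The odd part of $\{\Lambda,\Gamma\}$ is therefore $\{\Lambda_o,J\kappa\}-\{\Lambda_e,\Gamma_1\}$, which is zero. The integral defining $\Gamma_1$ preserves order and sends $\{\psi,\Lambda_e\}$ to $\psi$. So \eqref{dom} gives $-\psi\le\Gamma_1\le\psi$. The two norm bounds follow from
$$P\kappa\le\delta I,\qquad P\psi\le\delta I,\qquad P^{-1}(I-\kappa)\le\delta^{-1}I,\qquad P^{-1}\psi\le\delta^{-1}I.$$
\end{proof}

\begin{lemma}\label{Lgram}
In the situation of \eqref{gram}, $G_n$ is the Stieltjes transform of a probability measure on $[0,\infty)$. With $c=n/N$,
\begin{equation}\label{relation}
z^2G_n(z^2)+1=\frac{1+c}{2c}\,\bigl(zm(z)+1\bigr).
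\end{equation}
For each $D_n$ there are matrices $\Xi_k$ for which $G_n$ is the function given by \eqref{girko}.
\end{lemma}
\begin{proof}
By the symmetry of $\nu$, $M_{ii}(z)/z=\int(t^2-z^2)^{-1}d\nu_{ii}(t)$. This proves the first claim.

The matrix $\Pi=\operatorname{diag}(I_n,-I_N)$ anticommutes with each $A_k$, so by uniqueness it commutes with $M$. It thus anticommutes with $MA_k$, and $\tr\Pi(MA_k)^2=0$. By \eqref{mde}, $\tr\Pi(zM+I)=0$. The two diagonal blocks of $zM+I$ therefore have equal traces, which is \eqref{relation}.

Let $E_{ij}$ be the $n\times N$ matrix units. Take as the $\Xi_k$ all the matrices $(2N)^{-1/2}d_{ij}E_{ij}$, together with their multiples by $\sqrt{-1}$. Then $\cS[R]$ is diagonal for every $R$, so $M$ is diagonal, and
$$-\frac1{M_{ii}}=z+\frac1N\sum_jd_{ij}^2M_{n+j,n+j},\qquad-\frac1{M_{n+j,n+j}}=z+\frac1N\sum_id_{ij}^2M_{ii}.$$
For $z$ in the open first quadrant, $t_i=M_{ii}(z)/z$ lies in $\C^+$. Eliminating $M_{n+j,n+j}$ shows that these $t_i$ solve \eqref{girko} at the point $z^2$.
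\end{proof}

\begin{lemma}[{\cite[Theorem 2.8]{BBvH}}]\label{Lbbvh}
Let $\mathsf X=\sum_kg_kA_k$, with independent standard real Gaussian variables $g_k$. Then for $z=x+iv\in\C^+$,
$$\bigl|\EE\av{(\mathsf X-zI)^{-1}}-m(z)\bigr|\le C\,\|\EE\mathsf X^2\|\,\|\operatorname{Cov}(\mathsf X)\|\,v^{-5}.$$
\end{lemma}

\section{Proofs of the Theorems and Corollaries}
We first express $M'$ in the notation of Lemma \ref{Lfact}. Fix $z$, and define $Y$ by $vM'(z)=TYT^*$. Differentiating \eqref{mde} gives $M'=M(I+\cS[M'])M$, which becomes
\begin{equation}\label{lin}
\widetilde Y:=V^*YV^*=vH+\cF[Y].
\end{equation}
Put $W=\frac12(Y+\widetilde Y)$ and $U=\frac12(Y-\widetilde Y)$. Adding the identities $V\widetilde Y=YV^*$ and $\widetilde YV=V^*Y$ gives
\begin{equation}\label{UW}
\{Q,U\}=i\{P,W\}.
\end{equation}
Let $\cE=\cE^-(W)+\cE^+(U)$. Both terms are nonnegative, because $\cF$ is a self-adjoint contraction. Since $\|\widetilde Y\|_2=\|Y\|_2$, \eqref{lin} gives
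\begin{equation}\label{energy}
\cE=\|\widetilde Y\|_2^2-\Re\av{\widetilde Y^*\cF[Y]}=v\,\Re\av{H(W-U)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{pick} and Lemma \ref{Lfact}, $|m'(z)|\le\Im m(z)/v\le2/(v|z|)$. This proves \eqref{main} when $v\ge|x|$. In the remaining case we may assume $x>0$, by symmetry. The bound \eqref{main} is unchanged when $z$ and all the $A_k$ are multiplied by one positive number. So we may assume
$$x=1,\qquad0<v\le1.$$
Then $\|H\|_1\le\|H\|_2\le2$. Put
$$\beta=|\av{HW}|+|\av{HU}|,\qquad\varepsilon=\cE^{1/2}+v.$$
We have $v|m'(z)|=|\av{HY}|\le\beta$, and $\cE\le v\beta$ by \eqref{energy}. It suffices to prove that
\begin{equation}\label{goal}
\beta\le C(\delta+\varepsilon/\delta)\qquad\text{for all }\delta\in(0,1].
\end{equation}
Indeed, the choice $\delta=v^{1/3}$ then gives $\beta\le C(v^{1/3}+v^{1/6}\beta^{1/2})$, and hence $\beta\le Cv^{1/3}$.

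By \eqref{basic}, $H=-(1+\cF)[Q]$ and $2Q+H=(1-\cF)[Q]$. The Cauchy--Schwarz inequality for the nonnegative forms $\cE^\pm$ gives
\begin{equation}\label{easy}
|\av{HU}|\le(2\cE)^{1/2},\qquad|\av{(2Q+H)W}|\le(2\cE)^{1/2}.
\end{equation}
It remains to bound $\av{HW}$.

Let $u=P^{-1/2}UP^{-1/2}$ and $w=P^{-1/2}WP^{-1/2}$. Since $\Im M=TPT^*$, the matrix $(\Im M)^{-1/2}TP^{1/2}$ is unitary. Thus \eqref{pick} says that $\|P^{-1/2}YP^{-1/2}\|\le1$. The same is true of $\widetilde Y$, because $V$ commutes with $P$. Therefore
$$\|u\|\le1,\qquad\|w\|\le1.$$
The relation \eqref{UW} is preserved when $U$ and $W$ are multiplied on either side by a function of $P$. Together with Lemma \ref{Lhat}, this gives
\begin{equation}\label{hats}
\{Q,\widehat u\}=i\{P,\widehat w\}=2iW.
\end{equation}
Apply Lemma \ref{Llyap} to $\widehat u,\widehat w$, integrate against $\lambda$, and use \eqref{form}. The terms carrying a factor $v$ are bounded by $2v\|H\|_1\|\widehat w\|\le4v$. We obtain
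\begin{equation}\label{small}
\bigl\|P^{1/2}\{\widehat H,\widehat u\}P^{1/2}\bigr\|_1\le C\varepsilon,\qquad|\av{(2Q+\widehat H)W}|\le C\varepsilon.
\end{equation}
Comparing the second bound with \eqref{easy}, we see that
\begin{equation}\label{replace}
|\av{HW}-\av{\widehat HW}|\le C\varepsilon.
\end{equation}

Let $J$ be the sign of $Q$, taken to be $+1$ on the kernel of $Q$. Then
\begin{equation}\label{JQ}
J-Q=P^2O,\qquad O=J(I+|Q|)^{-1},
\end{equation}
where $O$ commutes with $P$ and $\|O\|\le1$. We have $\widehat H>0$ and $\{P,\widehat H\}=2P^{1/2}HP^{1/2}\ge0$. So Lemma \ref{Lcut} applies with $\Lambda=\widehat H$. Let $\Gamma$ be the matrix it provides, and put $Z=\{\widehat H,\Gamma\}$. By \eqref{hats},
\begin{equation}\label{split}
2i\av{\widehat HW}=\av{Q\{\widehat H,\widehat u\}}=\av{(Q-\Gamma)\{\widehat H,\widehat u\}}+\av{Z\widehat u}.
\end{equation}
By \eqref{JQ} and Lemma \ref{Lcut}, $\|P^{-1/2}(Q-\Gamma)P^{-1/2}\|\le1+2/\delta$. By \eqref{small}, the first term on the right of \eqref{split} is thus at most $C\varepsilon/\delta$ in absolute value.

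For the second term, recall that $Z$ commutes with $J$. Hence $\av{Z\widehat u}=\frac12\av{ZJ\{J,\widehat u\}}$. From \eqref{hats} and \eqref{JQ},
$$P^{-1/2}\{J,\widehat u\}P^{-1/2}=2iw+OP^{3/2}\widehat uP^{-1/2}+P^{-1/2}\widehat uP^{3/2}O.$$
By Lemma \ref{Lhat}, applied to $u$ and to $u^*$, this matrix has norm at most $10$. Using Lemmas \ref{Lhat} and \ref{Lcut} once more,
$$|\av{Z\widehat u}|\le5\|P^{1/2}ZP^{1/2}\|_1\le10\,\|P^{1/2}\widehat HP^{-1/2}\|_2\,\|P^{1/2}\Gamma P^{1/2}\|\le80\,\delta.$$
Now \eqref{easy}, \eqref{replace} and \eqref{split} give \eqref{goal}, and \eqref{main} is proved.

We return to general $z$, and put $h(z)=zm(z)$. Since $|m|\le2/|z|$, \eqref{main} gives $|h'(z)|\le Cv^{-2/3}|z|^{-1/3}$. Integrating along vertical lines shows that $h$ has boundary values, with
\begin{equation}\label{vertical}
|h(x+iv)-h(x)|\le C(v/|x|)^{1/3}\qquad(x\ne0).
\end{equation}
So $m$ extends continuously to $\R\setminus\{0\}$. If $0<x<y\le2x$, use \eqref{vertical} at $x$ and at $y$ with $v=y-x$, and integrate $h'$ along the horizontal segment at that height. This gives $|h(x)-h(y)|\le C((y-x)/x)^{1/3}$. If $y>2x$, use $|h+1|\le1$. In both cases \eqref{holder} follows.
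\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $R=(z/v)Y-V$, so that $\av{HR}=zm'-m$. From \eqref{lin} and $zH=-V^*-\cF[V]$ we get
$$\cF[R]=V^*(R+2V)V^*.$$
Therefore
\begin{align*}
z\av{HR}&=-\av{V^*R}-\av{V\cF[R]}=-2\av{V^*R}-2,\\
\|\cF[R]\|_2^2&=\|R\|_2^2+4\Re\av{V^*R}+4.
\end{align*}
Combining the two,
$$2\,\Re\bigl[z^2m'-zm\bigr]=\|R\|_2^2-\|\cF[R]\|_2^2\ge0.$$

Let $q=\frac12(z^2m'-zm)$ and $\zeta=-1/z^2$. By the symmetry of $\mu$,
$$\frac{m(z)}z=\int\frac{\zeta\,d\mu(t)}{1+\zeta t^2},\qquad q(z)=\frac d{d\zeta}\,\frac{m(z)}z=\int\frac{d\mu(t)}{(1+\zeta t^2)^2}.$$
In particular $0<q(i)\le1$. The nonnegative harmonic function $\Re q$ is thus strictly positive, which is \eqref{positive}.

The map $z\mapsto\zeta$ takes the open first quadrant bijectively onto the convex set $\C^+$. Each difference quotient of $m(z)/z$ with respect to $\zeta$ is an average of $q$ over a segment, and so has positive real part. Hence $m(z)/z$ is one-to-one, and its real part increases along horizontal lines in the $\zeta$ plane. Let $\Im\zeta\downarrow0$ with $\Re\zeta=-1/x^2$. By the continuity proved above, $\Re m(x)/x$ is nondecreasing for $x>0$.

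For the last claim we may scale so that $x_0=1$. The function $iq$ maps $\C^+$ into itself, and $q(i)$ is real. Its Nevanlinna representation can therefore be written
$$iq(z)=q(i)z+(1+z^2)\int\frac{d\omega(t)}{t-z},$$
where $\omega$ is a positive measure of mass at most $q(i)\le1$. Since $h'=2m+2q/z$, it follows that
$$\int_1^2|h'(x+iv)|\,dx\le C\log(2/v)\qquad(0<v\le1).$$
Choose $v$ to be a small absolute constant times $\epsilon^3$, so that the right side of \eqref{vertical} is at most $\epsilon$ on $[1,2]$. Each interval in the statement has $|h(b)-h(a)|\ge\pi\epsilon$. It therefore contributes at least $(\pi-2)\epsilon$ to the last integral, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since the $A_k$ are Hermitian, $\C^p$ is an orthogonal sum of minimal invariant subspaces. By uniqueness, $M$ is the direct sum of the corresponding solutions. This proves the last statement. From now on the family is irreducible and, by symmetry, $x_0>0$.

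By Lemma \ref{Lfact}, $T$ and $M$ are bounded near $x_0$. Let $M_0$ be any limit point of $M(z)$ as $z\to x_0$ in $\C^+$. Pass to a sequence along which $T$ and $V$ also converge, and keep the same letters for the limits. We have $M_0(x_0I+\cS[M_0])=-I$, so $M_0$ and $T$ are invertible. Hence $H>0$, $P\ge0$, $\cF$ is a self-adjoint contraction, and \eqref{basic} holds with $x=x_0$ and $v=0$.

We claim that
\begin{equation}\label{dich}
R\ge0,\quad[R,V]=0,\quad\cF[R]=R\qquad\Longrightarrow\qquad R=0\ \text{ or }\ R>0.
\end{equation}
If $R\xi=0$, then $\sum_k|R^{1/2}L_k\xi|^2=\xi^*R\xi=0$. So $\ker R$ is invariant under each $L_k$, as well as under $Q$. By \eqref{basic} it is invariant under $H$. Since $A_kT=TH^{-1}L_k$, the subspace $T(\ker R)$ is invariant under each $A_k$. Irreducibility now gives \eqref{dich}. In particular, either $P>0$ or $P=0$.

Let $\Phi(M,z)=M^{-1}+zI+\cS[M]$. Its differential at $(M_0,x_0)$, in the direction $(TYT^*,\dot z)$, is given by
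\begin{equation}\label{diff}
T^*(d\Phi)T=\cF[Y]-V^*YV^*+\dot zH.
\end{equation}
Let $\mathcal K$ be the space of all $Y$ with $V^*YV^*=\cF[Y]$. For $Y\in\mathcal K$ define $W$ and $U$ as before. Then \eqref{UW} holds, and the computation \eqref{energy} gives $\cE=0$. Hence $\cF[W]=W$ and $\cF[U]=-U$.

Suppose that $P>0$, and define $u,w$ as before. By \eqref{form} and continuity, $\Delta_t^+(u)=\Delta_t^-(w)=0$ for all $t$. Then \eqref{lyap1} gives $\{H,u\}=0$, so $u=0$. By \eqref{UW}, $w=0$ as well. Thus $\mathcal K=\{0\}$.

Suppose instead that $P=0$. Then $V=Q$ is a Hermitian unitary matrix, $QWQ=W$ and $QUQ=-U$. By taking Hermitian and skew-Hermitian parts, it is enough to study Hermitian $R\ne0$ with $\cF[R]=QRQ=\pm R$. Write $R=R_+-R_-$ for the decomposition into positive and negative parts. Because $\cF$ preserves order,
$$\av{|R|\,\cF[|R|]}\ge|\av{R\,\cF[R]}|=\|R\|_2^2.$$
Thus $\cF[|R|]=|R|$. Since $|R|$ commutes with $Q$, \eqref{dich} shows that $R$ is invertible.

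With the minus sign, $\cF[R_\pm]=R_\mp$. As in the proof of \eqref{dich}, each $L_k$ then maps $\ker R_+$ into $\ker R_-$, and $\ker R_-$ into $\ker R_+$. So the sign of $R$ anticommutes with each $L_k$ and with $Q$. By \eqref{basic} it anticommutes with $H$, which is impossible since $H>0$.

With the plus sign, \eqref{dich} applies to each of $R_\pm$, so $R$ is definite. A real vector space of Hermitian matrices whose nonzero elements are all definite has dimension at most one. We conclude that either $\mathcal K=\{0\}$, or else $P=0$ and $\mathcal K$ is spanned by one matrix $W_0>0$.

In the first case, the implicit function theorem shows that the zeros of $\Phi$ near $(M_0,x_0)$ form an analytic curve with parameter $z$. In the second case, suppose that \eqref{diff} vanishes. Pairing it with $W_0$ gives $\dot z\av{W_0H}=0$. So $\dot z=0$ and $Y$ is a multiple of $W_0$. Also $\av{TW_0T^*}=\av{HW_0}>0$. Hence $(M,z)\mapsto(\Phi(M,z),\av M)$ has an invertible differential, and the nearby zeros of $\Phi$ form an analytic curve with parameter $\av M$.

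In both cases, $M_0$ is isolated among the solutions of $\Phi(M,x_0)=0$ with $\av M=m(x_0)$. By Theorem \ref{T1}, every limit point of $M(z)$ at $x_0$ is such a solution. The set of limit points is connected, being a decreasing intersection of compact connected sets. Therefore $M(z)\to M_0$ as $z\to x_0$, and $(M(z),z)$ lies on the curve just described.

If $\mathcal K=\{0\}$, then $M$ extends analytically across $x_0$. When $P>0$ we have $\pi\rho(x_0)=\av{HP}>0$, which is (i). When $P=0$, the matrix $M_0$ is Hermitian. The symmetry $(M,z)\mapsto(M^*,\bar z)$ of the equation then makes $M(x)$ Hermitian for real $x$ near $x_0$, which is (ii).

In the remaining case, $m_0=m(x_0)$ is real, and $z=g(m(z))$ near $x_0$ for a nonconstant analytic function $g$ with $g'(m_0)=0$. By the same symmetry, $g$ is real on the real axis. So $g-x_0=\pm\varphi^k$ with $k\ge2$, where $\varphi$ is analytic, real on the real axis, $\varphi(m_0)=0$ and $\varphi'(m_0)>0$. For $z\in\C^+$ near $x_0$ we have $\varphi(m(z))\in\C^+$. Consequently, with the principal root,
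$$\varphi(m(z))=e^{i\pi l/k}(z-x_0)^{1/k}\qquad\text{for some }l\in\{0,\dots,k-1\}.$$
Theorem \ref{T1} forces $k\le3$.

If $k=2$, then $\varphi(m(x))$ is real on one side of $x_0$ and purely imaginary on the other. This gives (iii).

Let $k=3$. If $l=0$, then $\Re m(x)-m_0$ is positive and of order $|x-x_0|^{1/3}$ for $x<x_0$. If $l=2$, it is negative and of that order for $x>x_0$. Both contradict the monotonicity in Theorem \ref{T2}. Hence $l=1$, which gives (iv).
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{C1} and \ref{C2}]
Put $\gamma=(1+c)/(2c)$. By \eqref{relation} and Theorem \ref{T1}, $G_n$ extends continuously to $(0,\infty)$, and
$$xf(x)=\gamma\sqrt x\,\rho(\sqrt x),\qquad G_n(x)-\frac{1-c}{2cx}=\gamma\,\frac{m(\sqrt x)}{\sqrt x}.$$
So \eqref{gholder} and \eqref{gmono} follow from Theorems \ref{T1} and \ref{T2}.

If a sequence of such distributions converges vaguely, the Stieltjes transforms converge locally uniformly on $\C^+$. If also $n/N\to c\in(0,\infty)$, then by \eqref{relation} the functions $h$ converge locally uniformly on the open first quadrant. The constant in \eqref{vertical} is absolute, so this convergence is locally uniform up to the half-line $(0,\infty)$. The limiting Stieltjes transform therefore extends continuously to $(0,\infty)$, the densities converge locally uniformly, and \eqref{gholder} and \eqref{gmono} pass to the limit. This proves Corollary \ref{C1}.

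Part (a) of Corollary \ref{C2} follows from Corollary \ref{C1} and \eqref{silv}. For part (b), write $\mathsf X_n=\sum_kg_kA_k$ with independent standard Gaussian $g_k$ and with $A_k$ depending on $n$. By Lemma \ref{Lbbvh}, the Stieltjes transform of a vague limit point of $\EE F^{\mathsf X_n}$ is a locally uniform limit, on $\C^+$, of functions $m$ coming from \eqref{mde}. By \eqref{vertical}, the stated properties pass to the limit as before.
\end{proof}

We end by showing that the exponent $\frac13$ cannot be improved, even for \eqref{Bn}. Cusps of this kind are known for sample covariance matrices \cite{HHN}, and the following one is easy to check by hand. Take $n=3$ and $N=6$, with $d_{1j}^2=2$ and $d_{2j}^2=d_{3j}^2=\frac12$ for all $j$. The $e_j$ in \eqref{girko} are then all equal. Put
$$s=-\frac1{z(1+e_1/2)}=\frac12G_n(z)-\frac1{2z}.$$
The system \eqref{girko} becomes
$$z=-\frac1s+\frac1{3(2s+1)}+\frac1{3(s+2)},$$
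that is,
$$(z-1)\,s(2s+1)(s+2)=-2(s+1)^3.$$
As $z\to1$, $s$ has a finite limit by Corollary \ref{C1}, and this limit must be $-1$. Thus $(s+1)^3\sim-(z-1)/2$. Since $s\in\C^+$, we get $s+1\sim e^{i\pi/3}((z-1)/2)^{1/3}$, and so
$$f(x)\sim\frac{\sqrt3}{\pi}\Bigl(\frac{|x-1|}2\Bigr)^{1/3}\qquad(x\to1).$$
Replacing $D_n$ by an $\ell\times\ell$ array of copies of itself leaves $F_n^0$ unchanged. The same cusp therefore occurs in arbitrarily large dimension.

\end{document}
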